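# Revisiting Layer Fusion in BERT from the Perspective of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

One remedy for over-smoothing in BERT is to output a weighted sum of all layers, so that the model can fall back on the shallow ones. We ask what the over-smoothed layers themselves can contribute. We freeze a random BERT of fixed width that over-smooths, and tune only one scalar per layer. On any input region that the stack collapses without folding, the worst-case error over permutation-equivariant $C^s$ targets is almost surely of exact order

$$L^{-s/D}+M^{-s/(D+1)}.$$

Here $L$ is the depth, $D$ is the dimension of the input space, and $e^M$ bounds the fusion weights. The first term shows that $L$ over-smoothed layers are, up to a constant, as good as the best possible $L$ features. The second term is the price of over-smoothing, and no amount of depth removes it.

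## 1 Introduction

Deep Transformers tend to map different tokens to similar vectors. Shi et al. (2022) relate this over-smoothing to the standard deviations in layer normalization, and propose to fuse the layers $H_1,\dots,H_L$. Their simplest strategy, Concat Fusion, outputs $\sum_k\alpha_kH_k$ with input-independent scalars $\alpha_k$. Its purpose is to give the model access to layers that have not yet collapsed.

This motivation suggests that layers added after the collapse are useless for fusion. However, they are only nearly constant. Each carries a tiny nonlinear function of the input, and a linear combination can cancel the leading terms to expose higher ones. It is therefore natural to ask how much fusion can recover from over-smoothed layers, and how large its weights must be.

We answer both questions, up to constants, for BERT with independent random blocks. The contributions are as follows. *(i)* We show that $L$ over-smoothed layers reproduce equivariant polynomials up to degree of order $L^{1/D}$, the most that a dimension count allows. *(ii)* We deduce that Concat Fusion attains the optimal linear approximation rate $L^{-s/D}$ for every smoothness $s$, without using any shallow layer. *(iii)* We prove that accuracy $\varepsilon$ requires weights of size $\exp(\Theta(\varepsilon^{-(D+1)/s}))$, and that this size suffices.

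## 2 Related Work

### 2.1 BERT Block and Concat Fusion

Fix the number of tokens $n\ge1$ and the width $d\ge3$. We write layer normalization as $\mathrm{LN}(y)=y/\|y\|_2$. Up to scale, this is how the usual operation in width $d+1$, with unit gain and no offset, acts on centered vectors. The input space is $\mathcal X=(S^{d-1})^n$, of dimension $D=n(d-1)$.

A block with parameters $\theta$ maps $X=(x_1,\dots,x_n)$ to $F_\theta(X)$, where

$$y_i=\mathrm{LN}\Big(x_i+\sum_aW_a^OW_a^{V\top}\sum_j\hat A^a_{ij}x_j\Big),\qquad F_\theta(X)_i=\mathrm{LN}\big(y_i+W_2\phi(W_1y_i+b_1)+b_2\big).$$

Here $a$ indexes the heads, and $\hat A^a$ is the row-wise softmax of $\langle W_a^{Q\top}x_i,W_a^{K\top}x_j\rangle$. The activation $\phi$ is GELU, an entire function with $\phi(t)=t/2+O(t^2)$. The number of heads, the head size and the feed-forward size are arbitrary positive integers.

Layer $k$ computes $H_k=F_{\theta_k}\circ\dots\circ F_{\theta_1}$. These maps are *equivariant*, meaning that they commute with permutations of the tokens. So is every fusion $\sum_k\alpha_kH_k$. Such combinations also appear in ELMo (Peters et al., 2018) and in jumping knowledge networks (Xu et al., 2018). For linear graph propagation they are polynomial filters (Chien et al., 2021), which remain linear in the propagated features.

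### 2.2 Over-smoothing

Dong et al. (2021) prove rank collapse for pure attention. Shi et al. (2022) and Wu et al. (2024) study the effect of normalization, and Koubbi et al. (2026) study weights drawn afresh at each layer. The collapsing regime used below corresponds to the ordered phase of Poole et al. (2016). These works ask whether and how quickly representations merge. Our object is the linear span of the merging representations.

### 2.3 Approximation with Frozen Weights

Transformers are universal when all weights are tuned (Yun et al., 2020). Frozen random networks can be made expressive through their normalization parameters (Giannou et al., 2023), biases (Williams et al., 2024), input embeddings (Liu et al., 2026) or prompts (Hsu & Lai, 2026). Closest in parameter count, Marcotte & Bruna (2026) interpolate finite data by choosing a block from a fixed family, and a scalar gain, at each layer. In all these works the tuned parameters alter the computation inside the network. In fusion that computation is never touched.

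Several of our tools are classical. Lemma 2 is a weak form of the stable manifold theorem (Ruelle, 1979) and of the normal forms of Guysinsky & Katok (1998) and Kalinin & Sadovskaya (2017). Nearly constant functions are known to produce polynomials in the flat limit of kernel interpolation (Driscoll & Fornberg, 2002). The benchmark $L^{-s/D}$ is a Kolmogorov width (Pinkus, 1985). The main new steps are Lemmas 3 and 4, which show that a random stack reaches this benchmark.

## 3 Does a Random BERT Over-smooth?

The blocks $\theta_1,\theta_2,\dots$ are i.i.d. Within a block, the weight matrices and bias vectors are independent. Each has i.i.d. centered Gaussian entries with its own positive variance, conditioned on having Frobenius norm at most $R\in(0,\infty]$. The case $R=\infty$ is ordinary Gaussian initialization.

Let $e=e_d$ and $\mathbf e=(e,\dots,e)$. All tokens of $H_k(\mathbf e)$ coincide. The stability of this collapsed trajectory is measured by

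$$\chi=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|DH_k(\mathbf e)\|.$$

**Definition 1.** Let $K\subset\mathcal X$ be compact and permutation-invariant, with nonempty interior. Given the weights, $K$ is *admissible* if

- (a) $\sup_{X\in K}\|H_k(X)-H_k(\mathbf e)\|\to0$, and
- (b) every $H_k$ is defined and injective on $K$, with invertible differential at each point of $K$.

Condition (a) says that $K$ is completely over-smoothed. Condition (b) excludes exact loss of information at a finite depth.

Put $W=\sum_aW_a^OW_a^{V\top}$, and let $\sigma_1,\sigma_2$ be the two LN denominators of a block at $\mathbf e$.

**Proposition 1.**

1. *We have*
$$\chi\le\mathbb E\log\frac{(1+\|W\|)(1+2\|W_1\|\|W_2\|)}{\sigma_1\sigma_2},\qquad\mathbb E\log(\sigma_1\sigma_2)\ge\mathbb E\log\|e+b_2\|_2>0.$$
*In particular, $\chi<0$ when the variances of the $W_a^O$ and of $W_2$ are small enough given the other variances.*
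2. *If $\chi<0$, each fixed input almost surely lies in the interior of an admissible set.*
3. *Suppose also that $R$ is below a constant depending only on the architecture. Then almost surely there is an open set of full measure in $\mathcal X$ whose invariant compact subsets with nonempty interior are all admissible.*

The first bound is an averaged analogue of the condition $v<1$ of Shi et al. (2022). All proofs are in Appendix A.

## 4 Relationship between Deep Layers and Polynomials

### 4.1 A Moving Frame

A rotation $O$ of the embedding space acts on parameters by $F_{O\cdot\theta}=OF_\theta O^{-1}$, and this action preserves their law. Starting from $O_0=I$, put $\tilde\theta_k=O_{k-1}^{-1}\cdot\theta_k$. Choose a rotation $Q_k$, as a measurable function of $\tilde\theta_k$, with $Q_k\mathbf e=F_{\tilde\theta_k}(\mathbf e)$. Define

$$O_k=O_{k-1}Q_k,\qquad G_k=Q_k^{-1}F_{\tilde\theta_k},\qquad U_k=G_k\circ\dots\circ G_1.$$

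Then $\omega=(\tilde\theta_k)_{k\ge1}$ is i.i.d., each $G_k$ fixes $\mathbf e$, and $H_k=O_kU_k$.

An equivariant map is determined by its first token. Let $h_k$ be the first token of $H_k$, and let $\tau$ be the shift of $\omega$. Then

$$h_{k+j}=O_k\,h_j(\tau^k\omega)\circ U_k.\tag{1}$$

Near $\mathbf e$ we use the coordinates $x_i=(u_i,\sqrt{1-u_i\cdot u_i})$, with $u\in\mathbb R^D$. We write $|u|$ for the maximum norm and put $\mathbb B_\rho=\{u\in\mathbb C^D:|u|<\rho\}$.

The first lemma says that a polynomial of bounded degree undoes any amount of over-smoothing, up to a fixed change of coordinates.

**Lemma 2.** *Suppose $\chi<0$. There are deterministic constants $c\in(0,1]$, $\Lambda>0$ and $r_0\in\mathbb N$, and almost surely a radius $\rho=\rho(\omega)>0$, with the following properties.*

1. *Every $U_k$ extends holomorphically to $\mathbb B_\rho$, with $|U_k|\le e^{-ck}/(2d)$.*
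2. *There are real polynomial maps $P_k$ of degree at most $r_0$, with coefficients $O(e^{\Lambda k})$, and a holomorphic embedding $\Phi:\mathbb B_\rho\to\mathbb C^D$, such that $P_k\circ U_k=\Phi+O(e^{-k})$ uniformly on $\mathbb B_\rho$.*

### 4.2 Fusing Layers into Polynomials

Let $\mathcal J_r$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^d$ of degree at most $r$ that are symmetric in $u_2,\dots,u_n$. Its dimension is $N=N_r\asymp r^D$. We declare the orbit sums of monomials, multiplied by $e_1,\dots,e_d$, to be an orthonormal basis. Let $\mathsf T_r$ denote the Taylor polynomial of degree $r$ at $u=0$.

**Lemma 3.** *There are constants $t\in\mathbb N$, $p>0$ and $C\ge1$ with the following property. For each $r\ge1$ there are $\delta_0,\dots,\delta_{N-1}\in(0,1]$ with $\sum_l\log(1/\delta_l)\le CrN$ such that every subspace $E\subset\mathcal J_r$ of dimension $l<N$ satisfies*

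$$\Pr\big(\|\mathsf T_rh_t\|\le C^r\ \text{ and }\ \operatorname{dist}(\mathsf T_rh_t,E)\ge\delta_l\big)\ge p.$$

Since $t$ and $p$ do not depend on $r$, each new dimension costs a bounded number of layers on average. Iterating gives the next lemma.

**Lemma 4.** *Suppose $\chi<0$. There is a deterministic $a>0$ such that, almost surely, the following holds for all large $k$ with $r=\lfloor ak^{1/D}\rfloor$. Every $q\in\mathcal J_r$ can be written as*

$$q=\sum_{j=1}^k\alpha_j\,\mathsf T_rh_j(\tau^k\omega),\qquad\|\alpha\|_1\le e^{ckr/4}\|q\|.$$

## 5 Fusion in an Over-smoothed BERT

**Definition 2.** For an integer $s\ge1$, let $\mathcal G^s$ be the set of equivariant maps $\mathcal X\to(\mathbb R^d)^n$ with $C^s$ norm at most $1$. The *fusion error* on $K$ is

$$\mathrm{Err}_{K,s}(L,M)=\sup_{g\in\mathcal G^s}\ \inf_{\|\alpha\|_1\le e^M}\ \sup_{X\in K}\Big\|g(X)-\sum_{k=1}^L\alpha_kH_k(X)\Big\|.$$

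**Theorem 5.** *Suppose $\chi<0$. Almost surely, for every admissible $K$ and every integer $s\ge1$, there is a finite constant $C$ such that for all $L\ge1$ and $M\ge1$,*

$$\frac1C\Big(L^{-s/D}+M^{-s/(D+1)}\Big)\le\mathrm{Err}_{K,s}(L,M)\le C\Big(L^{-s/D}+M^{-s/(D+1)}\Big).$$

*Moreover, error $CL^{-s/D}$ is attained using only layers $L/4\le k\le L$, with $\|\alpha\|_1\le\exp(CL^{1+1/D})$.*

No linear space of dimension $L$ has error of smaller order than $L^{-s/D}$. The layers in the last statement are exponentially close to constant on $K$, yet they form an order-optimal set of features for every $s$ at once.

The second term describes the damage done by over-smoothing. Under the budget $e^M$, depth stops improving the order of the error at $L\asymp M^{D/(D+1)}$. An error of size $\delta$ in each layer can move the fused output by $\delta\|\alpha\|_1$, so $M$ also measures the number of digits needed. In particular, bounded fusion weights leave an error floor at every depth.

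**Remark.** Theorem 5 remains true if each $\alpha_k$ is a $d\times d$ matrix applied to every token, with $\sum_k\|\alpha_k\|\le e^M$. A full linear map on the concatenated layers therefore improves only the constant.

**Remark.** The condition $\chi<0$ merges different sentences as well as the tokens of one sentence, and we do not claim it for the default BERT-base initialization. The theorem does not cover $\chi\ge0$, trained or shared blocks, or ReLU. Its constant depends on the realized weights, on $K$ and on $s$.

## 6 Conclusion

We determined what Concat Fusion can extract from a random BERT that over-smooths. Accuracy $\varepsilon$ on $C^s$ targets takes $\Theta(\varepsilon^{-D/s})$ layers, which is optimal among all linear feature spaces, and weights of size $\exp(\Theta(\varepsilon^{-(D+1)/s}))$. In this model, over-smoothing costs nothing in the approximation rate, and its whole cost is in the size of the fusion weights.

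## A Proofs

### A.1 Standard Facts

**(F1) Propagation of smallness** (Vessella, 1999; Apraiz & Escauriaza, 2013; applied along a chain of balls). Let $\mathcal K\subset\mathbb R^m$ be compact and connected, let $\mathcal B\subset\mathcal K$ be a ball, and let $\Omega$ be a complex neighborhood of $\mathcal K$. There are $c_0\in(0,1]$ and $\varkappa\ge1$ such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ satisfies $|f|\ge c_0(\max_{\mathcal K}|f|)^\varkappa$ on at least half the volume of $\mathcal B$.

**(F2) Polynomials.** In a fixed dimension, a polynomial of degree at most $\ell$, with $\ell\ge1$, that is bounded by $1$ on a fixed open set has coefficients at most $C^\ell$. By Jackson's theorem, a function with $C^s$ norm $1$ on a fixed cube is within $C\ell^{-s}$ of a polynomial of degree $\ell$.

**(F3) Anti-concentration** (Carbery & Wright, 2001). A nonzero polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\Pr(|P|\le\varepsilon\|P\|_{L^2})\le Cd\,\varepsilon^{1/d}$.

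**(F4) Oseledets' theorem** (1968). Let $(\mathcal T_k)_{k\in\mathbb Z}$ be i.i.d. invertible matrices with $\log^+\|\mathcal T_k^{\pm1}\|$ integrable. Almost surely the space is a direct sum of subspaces $E_\lambda$ whose nonzero vectors $f$ satisfy

$$\tfrac1k\log\|\mathcal T_k\cdots\mathcal T_1f\|\to\lambda,\qquad\tfrac1k\log\|\mathcal T_{1-k}^{-1}\cdots\mathcal T_0^{-1}f\|\to-\lambda.$$

**(F5) Symmetric polynomials** (Weyl, 1939). The symmetric polynomials in $m$ vectors are generated by the power sums $\sum_ju_j^\gamma$ with $1\le|\gamma|\le m$.

**(F6) Schwarz lemma.** If $f$ is holomorphic and bounded by $A$ on $\mathbb B_\rho$, and $\mathsf T_rf=0$, then $|f(u)|\le A(|u|/\rho)^{r+1}$.

### A.2 Integrability

**Claim.** *There are $B_k=B(\tilde\theta_k)\ge2d$ with $\mathbb E\log B_k<\infty$ such that $G_k$ and its local inverse at $0$ extend to holomorphic maps $\mathbb B_{1/B_k}\to\mathbb B_1$.*

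*Proof.* At $\mathbf e$ the attention is uniform. Its variation does not contribute to the derivative, because all values coincide and the row sums are fixed. Let $y,z$ be the two LN outputs, and let $\Pi_x$ be the orthogonal projection onto $x^\perp$. Then $DF_\theta(\mathbf e)$ is

$$u_i\mapsto\frac{\Pi_z\big(I+W_2\operatorname{diag}(\phi')W_1\big)\Pi_y(u_i+W\bar u)}{\sigma_1\sigma_2},\qquad\bar u=\frac1n\sum_ju_j.\tag{2}$$

Each $\sigma_i$ is the norm of a unit vector plus a conditionally spherically symmetric vector. Since $\|\cdot\|_2^{-1}$ is superharmonic for $d\ge3$, we get $\mathbb E\sigma_i^{-1}\le1$. Thus $Z=2+\|\theta\|+\sigma_1^{-1}+\sigma_2^{-1}$ has an integrable logarithm.

On a polydisc of radius $Z^{-C}$, with $C$ large, the logits and the arguments of $\phi$ move by at most $1/10$. Each squared LN denominator moves by at most half its value. Here we use that $\phi'$ is bounded on horizontal strips. Hence $G_k$ is holomorphic there, with values in $\mathbb B_1$. By the quantitative inverse function theorem, it remains to show that $\mathbb E\log^-|\det DG_k(0)|<\infty$.

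Split (2) into the token mean and the deviations from it. Each sublayer then acts by maps $u\mapsto\Pi_qAu/\|q\|_2$ from some $x^\perp$ to $q^\perp$. For an orthonormal basis $(v_i)$ of $x^\perp$, the determinant of such a map is

$$\pm\det[q,Av_1,\dots,Av_{d-1}]\,/\,\|q\|_2^d.$$

With the other parameters fixed, the numerator is a polynomial of degree at most $d$ in $(W_a^O)_a$ or in $(W_2,b_2)$, and it equals $\pm1$ at the origin. Its Gaussian $L^2$ norm is therefore bounded below by a constant, and (F3) gives the bound. Conditioning on the norms multiplies the density by at most a constant. ∎

### A.3 Proof of Lemma 2

*Part 1.* Choose $T$ with $\mathbb E\log\|DU_T(0)\|<0$, in the operator norm for $|\cdot|$. Let $\hat G_j$ be the composition of the $j$th group of $T$ maps $G_k$. Let $\hat B_j$ be the product of the corresponding $B_k$, and put $a_j=\|D\hat G_j(0)\|$. Choose $\eta>0$ with $\mathbb E\log(a_j+\eta)<0$.

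By (F6), $\hat G_j$ maps $\mathbb B_{1/\hat B_j}$ holomorphically into $\mathbb B_1$, and

$$|\hat G_j(u)|\le a_j|u|+2\hat B_j^2|u|^2.$$

This is at most $(a_j+\eta)|u|$ on a polydisc of radius $e^{-o(j)}$, because $\log\hat B_j=o(j)$ almost surely. The products $\prod_{i\le j}(a_i+\eta)$ decay exponentially. By induction, trajectories starting in a small enough polydisc remain in these polydiscs. Intermediate layers cost a factor $e^{o(k)}$. Thus $|U_k(u)|\le C(\omega)e^{-ck}|u|$ for a deterministic $c\in(0,1]$, and shrinking $\rho$ gives Part 1.

*Part 2.* Put $\Lambda_0=\mathbb E\log B_1$ and $\Lambda=\Lambda_0+1$. Choose $r_0$ with $c(r_0+1)>\Lambda+2$. On scalar polynomials of degree at most $r_0$ vanishing at $0$, define

$$\mathcal T_kf=\mathsf T_{r_0}(f\circ G_k^{-1}).$$

Cauchy's estimates give $\|\mathcal T_k^{\pm1}\|\le(CB_k)^{r_0}$, so (F4) applies after extending $\omega$ to negative indices.

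Suppose $f\in E_\lambda$ has a nonzero linear part. The linear part of its $k$th backward iterate has norm at least a constant times $\prod_{-k<j\le0}B_j^{-1}$. Hence $\lambda\le\Lambda_0$. It follows that every linear form is the linear part of a polynomial whose forward iterates are $O(e^{\Lambda k})$. These polynomials form a subspace that depends only on $\omega$.

Choose such polynomials, of least norm, as the components of a map $P_0$ with $DP_0(0)=I$. Put $P_k=\mathcal T_kP_{k-1}$. Then $\mathsf T_{r_0}(P_k\circ G_k-P_{k-1})=0$. By (F6), on $\mathbb B_\rho$ and for large $k$,

$$|P_k\circ U_k-P_{k-1}\circ U_{k-1}|\le Ce^{\Lambda k}\big(B_ke^{-c(k-1)}\big)^{r_0+1}=O(e^{-k}).$$

The limit $\Phi$ is holomorphic with $D\Phi(0)=I$, so it is an embedding after shrinking $\rho$. ∎

We record three consequences.

- On $\mathbb B_\rho$, all the $h_k$ are holomorphic and bounded by $2$.
- Every $U_k$ is an embedding there. A pair of points merged by $U_k$, or a tangent vector killed by it, would also be merged or killed by $\Phi$.
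- Fix $\rho_0$ with $\Pr(\rho\ge\rho_0)\ge1/2$, and call $k$ *good* if $\rho(\tau^k\omega)\ge\rho_0$. By the ergodic theorem, almost surely every interval $[x,2x]$ with $x$ large contains a good $k$.

### A.4 Proof of Proposition 1

*Part 1.* Subadditivity gives $\chi\le\mathbb E\log\|DF_\theta(\mathbf e)\|$. The first bound follows from (2) and $|\phi'|\le2$.

The function $\log\|\cdot\|_2$ is strictly subharmonic for $d\ge3$. Averaging over the spherically symmetric vectors $We$, $W_2\phi(\cdot)$ and $b_2$ gives $\mathbb E\log\sigma_1\ge0$ and $\mathbb E\log\sigma_2\ge\mathbb E\log\|e+b_2\|_2>0$.

*Part 2.* Each sublayer has the form $Y\mapsto(\mathrm{LN}(y_i+\Gamma f_i(Y)))_i$. Here $\Gamma$ is $(W_a^O)_a$ or $(W_2,b_2)$, and the $f_i$ are smooth and independent of $\Gamma$.

Fix finitely many distinct inputs. The denominators vanish only on finitely many affine subspaces of codimension $d$ in $\Gamma$. On the connected complement, the squared Jacobian determinants and the squared distances between outputs are analytic, and they are nonzero at $\Gamma=0$. By induction, almost surely every $H_k$ is defined, injective and nonsingular on the permutation orbit of a fixed input $X$.

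Let $\pi(Y)=\Pr(U_k(Y)\to\mathbf e)$. Given $Y$, choose a unit vector $x$ antipodal neither to $e$ nor to any token of $Y$. Repeating the block with $b_2=\varepsilon x$, for small $\varepsilon$, and all other parameters zero drives all these vectors to $x$. By continuity and compactness of $\mathcal X$, there is $p'>0$ such that each $Y$ has some $j$ with $\Pr(U_j(Y)\in\mathbb B_{\rho_0})\ge p'$. Independently, $j$ is good with probability at least $1/2$. Hence $\pi\ge p'/2$ everywhere.

By Lévy's zero-one law, $\pi(U_k(X))$ converges to the indicator of the event $U_k(X)\to\mathbf e$. This event therefore has probability one. At some good $m$, the map $U_m$ sends the orbit of $X$ into $\mathbb B_{\rho_0}$. A small invariant compact neighborhood of the orbit is then admissible, by Lemma 2 applied to $\tau^m\omega$.

*Part 3.* For small $R$, every block is $C^1$-close to the identity and hence is a diffeomorphism of $\mathcal X$. The set $\bigcup_{m\text{ good}}U_m^{-1}(\mathbb B_{\rho_0})$ is open, and $U_k\to\mathbf e$ locally uniformly on it. It has full measure by the proof of Part 2 and Fubini's theorem. ∎

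### A.5 Proof of Lemma 3

Constants in this proof are deterministic and independent of $r$. For a parameter list $\Theta=(\theta_1,\dots,\theta_t)$, let $h_\Theta$ be the first output token. We first find $t$ and lists $\Theta_1,\dots,\Theta_N$ in a fixed compact set with

$$\big|\det[\mathsf T_rh_{\Theta_1},\dots,\mathsf T_rh_{\Theta_N}]\big|\ge C^{-rN}.\tag{3}$$

**Step 1: attention supplies generators.** For $w\in\{0,\dots,n-1\}^{d-1}$ and $1\le\nu\le d-1$, put

$$f_{w,\nu}(u)=\frac{\sum_j\exp\langle w,u_j\rangle\,u_{j,\nu}}{\sum_j\exp\langle w,u_j\rangle}=\sum_\gamma\kappa_{\gamma+e_\nu}(u)\frac{w^\gamma}{\gamma!}.$$

Here $\kappa_\gamma$ is a joint cumulant of the empirical distribution of $u_1,\dots,u_n$. It is a homogeneous polynomial of degree $|\gamma|$ with rational coefficients.

Let $\mathcal Y$ be the span of the $f_{w,\nu}$ and the coordinates of $u_1$. Interpolation in $w$ shows that $\mathcal Y$ contains a function $\kappa_\gamma+O(|u|^{n+1})$ whenever $1\le|\gamma|\le n$.

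By (F5), these cumulants and the coordinates of $u_1$ generate the polynomials symmetric in $u_2,\dots,u_n$. Clearing denominators gives homogeneous generators $p_1,\dots,p_I$ with integer coefficients, and functions $\tilde p_i\in\mathcal Y$ equal to $p_i$ plus terms of higher order.

In each degree up to $r$, select monomials $p^\beta$ that form a basis. The $N$ vectors

$$\mathsf T_r(\tilde p^\beta e_i),\qquad1\le i\le d,\tag{4}$$

form a block triangular matrix with invertible integer diagonal blocks. Their determinant has modulus at least $1$.

**Step 2: a special stack.** Enumerate the pairs $(w,\nu)$ as $(w_l,\nu_l)$, $1\le l\le t$, and identify $\mathbb R^{d-1}$ with $e^\perp$. Let $\eta\neq0$.

Block $l$ uses one head, with logits $\langle e,x_i\rangle\langle w_l,x_j\rangle/\eta$ and value-output matrix $a_le_1e_{\nu_l}^\top$. All feed-forward branches are zero except the last, which is

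$$y\mapsto\lambda\,\phi(\langle v,y\rangle/\eta)\,x'+x-e.$$

Here $v\in e^\perp$, and $x,x'$ are distinct standard basis vectors of $\mathbb R^d$. The numbers $\lambda$, $a_l$ and the coordinates of $v$ range over $[-2,2]$.

Write the input coordinates as $\eta u$, and rescale the intermediate coordinates in the same way. The factors $1/\eta$ cancel, and at $u=0$ every LN denominator equals $1$. So the first output token is holomorphic and uniformly bounded for $|\eta|<3$ and $u$ in a fixed polydisc.

At $\eta=0$, block $l$ translates every token by $a_lf_{w_l,\nu_l}(u)e_1$. A common translation leaves the attention weights unchanged. The total translation is therefore $e_1\sum_la_l'f_{w_l,\nu_l}(u)$, where

$$a_l'=a_l\prod_{m>l}\big(1+a_m\langle e_{\nu_m},e_1\rangle\big).$$

The first output token at $\eta=0$ is

$$\mathrm{LN}\big(x+\lambda\phi(\psi)x'\big),\qquad\psi=\langle v,u_1\rangle+v_1\sum_la_l'f_{w_l,\nu_l}.\tag{5}$$

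The map $(v,a)\mapsto(v,v_1a')$ is a local diffeomorphism at $(e_1,0)$. Hence $(\lambda,\psi)$ covers a fixed open subset of $\mathbb R\times\mathcal Y$.

**Step 3: a large determinant at $\eta=0$.** Let $\mathcal Z\subset\mathcal J_r$ be the set of Taylor polynomials of the maps (5), and let $\mathcal Z^*$ be the convex hull of $\pm\mathcal Z$.

Since $\psi(0)=0$, the Taylor polynomial of (5) is a polynomial of degree at most $2r$ in $(\lambda,\psi)$. Substitute $\psi=\sum_i\zeta_i\tilde p_i$. Applying (F2) to every linear functional bounded by $1$ on $\mathcal Z$ shows that each coefficient in $(\lambda,\zeta)$ lies in $C^r\mathcal Z^*$.

The map (5) equals $(x+\lambda\phi(\psi)x')(1+\lambda^2\phi(\psi)^2)^{-1/2}$. For $m=|\beta|\le r$, the coefficient of $\lambda^m\zeta^\beta$ is

$$2^{-m}\binom{-1/2}{\lfloor m/2\rfloor}\binom m\beta\,\mathsf T_r(\tilde p^\beta)\cdot\begin{cases}x,&m\text{ even},\\x',&m\text{ odd}.\end{cases}$$

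The scalar factor has modulus at least $4^{-m}$. Thus every vector in (4) lies in $C^r\mathcal Z^*$, for a larger $C$. By multilinearity, some $N$ members of $\mathcal Z$ have determinant of modulus at least $C^{-rN}$.

**Step 4: return to an actual stack.** Keep the parameters of these $N$ members and vary $\eta$. Their determinant is holomorphic and bounded by $C^{rN}$ on $|\eta|<3$. By (F1) with $\mathcal K=[0,2]$ and $\mathcal B=[1,2]$, its modulus is at least $C^{-rN}$ at some $\eta\in[1,2]$, again for a larger $C$. Undoing the rescaling of $u$ loses a factor of at most $2^{rN}$. This proves (3).

**Step 5: random parameters.** Let $\mathcal K$ consist of a small closed ball $\mathcal B$ about $\Theta=0$, together with all segments from $0$ to the special stacks with $\eta\in[1,2]$. No LN denominator vanishes at $\mathbf e$ along these segments: all equal $1$ except the last, which is the norm of a convex combination of $e$ and $x$. So $h_\Theta(u)$ is holomorphic near $\mathcal K\times\{0\}$. Cauchy's estimates give $\|\mathsf T_rh_\Theta\|\le C_1^r$ on a fixed complex neighborhood of $\mathcal K$, with $C_1\ge1$.

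Let $\mu_1\ge\dots\ge\mu_N$ be the singular values of the matrix in (3). Given $E$ of dimension $l$, choose a unit vector $\xi\perp E$ in the span of the first $l+1$ left singular vectors. Then

$$\max_i|\langle\xi,\mathsf T_rh_{\Theta_i}\rangle|\ge\mu_{l+1}/\sqrt N.$$

Apply (F1) to $\Theta\mapsto C_1^{-r}\langle\xi,\mathsf T_rh_\Theta\rangle$. On half of $\mathcal B$,

$$\operatorname{dist}(\mathsf T_rh_\Theta,E)\ge\delta_l:=c_0\Big(\frac{\mu_{l+1}}{\sqrt N\,C_1^r}\Big)^{\varkappa}.$$

The parameter density is bounded below on $\mathcal B$, so this event has probability at least a fixed $p>0$. Finally, $\delta_l\le1$, and (3) gives $\prod_l\mu_l\ge C^{-rN}$. Hence $\sum_l\log(1/\delta_l)\le CrN$. ∎

### A.6 Proof of Lemma 4

We describe a procedure for $\omega$ and then apply it to $\tau^k\omega$. On $\mathcal J_r$, define

$$S_jq=\mathsf T_r(Q_j\,q\circ G_j).$$

These operators are invertible, and Cauchy's estimates give $\|S_j^{\pm1}\|\le(CB_j)^r$. By (1),

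$$\mathsf T_rh_{j+t}=S_1\cdots S_j\,\mathsf T_rh_t(\tau^j\omega).$$

At times $j=0,t,2t,\dots$ we maintain a subspace $E\subset\mathcal J_r$ and a cost $\Gamma\ge1$ with the following property. For each $q\in E$, the vector $S_1\cdots S_jq$ is a combination of $\mathsf T_rh_1,\dots,\mathsf T_rh_j$ whose coefficients have $\ell^1$ norm at most $\Gamma\|q\|$. Initially $E=0$ and $\Gamma=1$.

Let $l=\dim E<N$. The vector $v=\mathsf T_rh_t(\tau^j\omega)$ is independent of the past. Call the trial a *success* if $\|v\|\le C^r$ and $\operatorname{dist}(v,E)\ge\delta_l$. By Lemma 3, this has conditional probability at least $p$.

On success, enlarge $E$ to $E+\mathbb Rv$. If $q=q'+\lambda v$ with $q'\in E$, then

$$|\lambda|\le\|q\|/\delta_l,\qquad\|q'\|\le(1+C^r/\delta_l)\|q\|.$$

So the cost grows by a factor of at most $3C^r/\delta_l$.

After every trial, replace $E$ by $(S_{j+1}\cdots S_{j+t})^{-1}E$. This restores the property at time $j+t$ and multiplies the cost by at most $\prod_{j<i\le j+t}(CB_i)^r$.

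Run $\lceil2N/p\rceil$ trials, which use $T=t\lceil2N/p\rceil$ layers. By Chernoff's bound, $E=\mathcal J_r$ at the end, except with probability at most $e^{-N/4}$. In that case, apply the property to $(S_1\cdots S_T)^{-1}q$. Every $q\in\mathcal J_r$ is then a combination of $\mathsf T_rh_1,\dots,\mathsf T_rh_T$ with $\|\alpha\|_1\le\Gamma'\|q\|$, where

$$\log\Gamma'\le\sum_{l<N}\log(3C^r/\delta_l)+2r\sum_{i\le T}\log(CB_i).$$

Now use $\tau^k\omega$ and $r=\lfloor ak^{1/D}\rfloor$. For fixed $a$, both $N$ and $T$ are of order $k$. By Borel–Cantelli, the procedure succeeds for all large $k$. By the strong law, $\sum_{k<i\le k+T}\log(CB_i)\le2T\,\mathbb E\log(CB_1)$ for all large $k$.

Consequently $T\le AN$ and $\log\Gamma'\le ArN$, with $A$ deterministic and independent of $a$. Since $N\le Ca^Dk$, we may choose $a$ so that $AN\le ck/4$. ∎

### A.7 Proof of Theorem 5

Constants may now depend on $\omega$, $K$ and $s$. By equivariance it suffices to consider the first token.

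By admissibility there is a good $m$ with $U_m(K)\subset\mathbb B_{\rho_0}$. Apply Lemma 2 to $\tau^m\omega$, and shift the index of $P_k$ by $m$. The map $\Xi=\Phi\circ U_m$ is a smooth embedding of a neighborhood of $K$ into $\mathbb R^D$. On $K$, for $k\ge m$,

$$|U_k|\le Ce^{-ck},\qquad|P_k\circ U_k-\Xi|\le Ce^{-k}.\tag{6}$$

**Upper bound.** Let $L$ be large, and choose a good $k\in[L/4,L/2]$. Put

$$r=\lfloor ak^{1/D}\rfloor,\qquad\ell=\big\lfloor r\min\{1/r_0,\ c/(4\Lambda)\}\big\rfloor\asymp L^{1/D}.$$

Let $g_1$ be the first token of $g\in\mathcal G^s$. Multiply $g_1\circ\Xi^{-1}$ by a fixed cutoff and apply (F2). This gives a polynomial map $\Psi$ of degree $\ell$, with coefficients at most $C^\ell$, such that $|g_1-\Psi\circ\Xi|\le C\ell^{-s}$ on $K$.

Let $q$ be the average of $\Psi\circ P_k$ over permutations of $u_2,\dots,u_n$. Then $q\in\mathcal J_r$, and

$$\|q\|\le(Ce^{\Lambda k})^\ell\le C^re^{ckr/4}.$$

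Averaging does not increase the error, because $K$ is invariant and $g$ and $U_k$ are equivariant. By (6), and since $\ell=o(k)$,

$$|g_1-q\circ U_k|\le C\ell^{-s}+C^\ell e^{-k}\le CL^{-s/D}\quad\text{on }K.\tag{7}$$

Apply Lemma 4 to $O_k^{-1}q$. It gives $\alpha_1,\dots,\alpha_k$ with $\|\alpha\|_1\le C^re^{ckr/2}$ such that

$$f=O_k^{-1}q-\sum_{j=1}^k\alpha_jh_j(\tau^k\omega)$$

satisfies $\mathsf T_rf=0$. Since $k$ is good, $f$ is holomorphic and bounded by $C^re^{ckr/2}$ on $\mathbb B_{\rho_0}$. By (1), (6) and (F6), on $K$ and for large $L$,

$$\Big|q\circ U_k-\sum_{j=1}^k\alpha_jh_{k+j}\Big|\le C^re^{ckr/2}(Ce^{-ck})^{r+1}\le e^{-ckr/4}.$$

Together with (7), this gives error $CL^{-s/D}$ using only layers in $[L/4,L]$, with $\log\|\alpha\|_1\le CL^{1+1/D}$. For bounded $L$, take $\alpha=0$ and enlarge $C$. For a general budget $M$, apply this result at depth $\min\{L,\lfloor(M/C)^{D/(D+1)}\rfloor\}$.

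**Lower bound.** We first recall the width bound. For every linear space $V$ of maps $K\to\mathbb R^d$ with $\dim V\le J$, where $J\ge1$,

$$\sup_{g\in\mathcal G^s}\operatorname{dist}(g_1,V)\ge J^{-s/D}/C.\tag{8}$$

To see this, choose a coordinate cube in $K$ that is disjoint from its permuted copies. Place in it $J+1$ disjoint bumps of radius $\asymp J^{-1/D}$ and height $J^{-s/D}/C$. The first coordinates of the elements of $V$, evaluated at the centers, satisfy a common nontrivial linear relation. Give the bumps the signs of its coefficients, and extend by equivariance. The resulting target lies in $\mathcal G^s$, and its distance from $V$ is at least the bump height.

Taking $V=\operatorname{span}(h_1,\dots,h_L)$ gives $\mathrm{Err}_{K,s}(L,M)\ge L^{-s/D}/C$.

Now let $M$ be large. Put $r=\lceil(4M/c)^{1/(D+1)}\rceil$, and choose a good $k\in[r^D,2r^D]$. The space

$$V=\operatorname{span}(h_1,\dots,h_k)+\{q\circ U_k:q\in\mathcal J_r\}$$

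has dimension at most $Cr^D$.

Every $h_j(\tau^k\omega)$ is bounded by $2$ on $\mathbb B_{\rho_0}$. By (1), (6) and Cauchy's estimates, uniformly in $j\ge1$,

$$\operatorname{dist}(h_{k+j},V)\le C(Ce^{-ck})^{r+1}\le e^{-cr^{D+1}/2}\le e^{-2M}.$$

Hence every fusion with $\|\alpha\|_1\le e^M$, at any depth, is within $e^{-M}$ of $V$. By (8),

$$\mathrm{Err}_{K,s}(L,M)\ge r^{-s}/C-e^{-M}\ge M^{-s/(D+1)}/C'.$$

Bounded $M$ follows by monotonicity. The two lower bounds together prove the theorem.

For matrix coefficients, replace each span of the $h_j$ by the span of the maps $Ah_j$ with $A\in\mathbb R^{d\times d}$. This multiplies dimensions by at most $d^2$, which proves the first remark in Section 5. ∎
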